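# Stationarity of Logit Mixtures of Autoregressions Is Undecidable with Two Lags

Claude

*Autonomous unpublished manuscript*

**Abstract**

For mixtures of autoregressions with logit weights (MixAR models), Zeevi, Meir and Adler obtained a nearly sharp stability condition at order one, and a restrictive one at higher orders. We show that this gap cannot be closed by any effective criterion, already at order two. Consider models with two lags, rational parameters, standard Gaussian noise and at most $m_0$ components, where $m_0$ is a large absolute constant. No algorithmically verifiable condition for ergodicity covers all the ergodic models in this class, and no such condition for transience covers all the transient ones. The same holds for threshold autoregressions with convex polygonal regimes. The logit slopes in these examples are pairwise distinct, and under that restriction order one is decidable. When equal slopes are allowed, we also deduce from a recent theorem on matrix mortality that geometric ergodicity of two-lag MixAR models is undecidable.

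KEY WORDS: Mixtures of autoregressions, threshold models, ergodicity, transience, undecidability.

## 1 Introduction

Whether a linear autoregression is stable can be read off from the roots of a polynomial. For models that switch between several autoregressions, comparable answers are available when there is one lag. With more lags one has a growing collection of sufficient conditions, and it is natural to ask whether they can ever be made complete.

We study this question for the MixAR$(m;d)$ model of Zeevi, Meir and Adler (2000), henceforth ZMA. At each time, one of $m$ Gaussian AR$(d)$ equations is drawn, with multinomial logit probabilities that depend on the last $d$ observations. For $d=1$, ZMA's Theorem 5.1 gives a stability condition that involves only the two components dominating at $\pm\infty$. For general $d$, their Theorem 5.2 amounts to $\sum_k\max_j|\boldsymbol\theta_j(k)|<1$. They point out that this is stringent, and call for further work.

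Our contributions are as follows.

1. For $d=2$, rational parameters and a bounded but large number of components, every verifiable sufficient condition for ergodicity misses some ergodic model. The same is true of transience. This holds for logit weights, and also for hard thresholds with polygonal regimes; see Theorem 5.1.

2. The order is the smallest possible. Our examples have distinct logit slopes, and for such models both properties are decidable when $d=1$; see Proposition 5.1.

3. If equal slopes are allowed, uniformly ergodic MixAR$(m;2)$ models cannot be told apart from transient ones by any algorithm; see Theorem 5.2. This result alone relies on the theorem of Quartz *et al.* (2026).

Section 2 fixes the setting and Section 3 reviews related work. Section 4 explains the ideas informally. The results are stated in Section 5, the examples are built in Section 6, and Section 7 lists what remains open. The proofs are in Appendix A.

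## 2 Model Formulation

A parameter $\boldsymbol\theta$ lists, for $j=1,\dots,m$, coefficients $\boldsymbol\theta_j\in\mathbb R^d$, an intercept $\theta_{j,0}$, a variance $\sigma_j^2>0$, and a *score* $\ell_j(x)=\mathbf a_j^Tx+b_j$. We call it *regular* if all its entries are rational and the slopes $\mathbf a_j$ are pairwise distinct.

**Definition 2.1** *Measurable weights $g_j\ge0$ with $\sum_jg_j=1$ are* admissible *if*
$$g_j(x)\le\exp\{\ell_j(x)-\max_k\ell_k(x)\}.\tag{1}$$
*The associated model is the Markov chain $Y_t=(X_t,\dots,X_{t-d+1})$ in which, given $Y_{t-1}=x$, the variable $X_t$ has law $\sum_jg_j(x)\,\mathcal N(\boldsymbol\theta_j^Tx+\theta_{j,0},\sigma_j^2)$.*

The weights $g_j=e^{\ell_j}/\sum_ke^{\ell_k}$ give the MixAR model. Putting all the weight on the first maximal score gives a threshold (TAR) model with convex polyhedral regimes. Except in Theorem 5.2, we fix any one rule that assigns admissible weights to each parameter.

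**Remark 2.1** The $d$-step kernel has a density that is bounded below on compact sets. Hence the chain is Lebesgue irreducible and aperiodic, compact sets are small, and recurrence implies Harris recurrence. We call the model *ergodic* if it is positive Harris recurrent, which is equivalent to the existence of a stationary distribution. Ergodicity and transience are unaffected by passing to the chain $(Y_{2t})$. For these facts see Meyn and Tweedie (1993), henceforth MT.

A set of rational parameters is *recursively enumerable* (r.e.) if some algorithm halts exactly on its members. This is what we mean by a verifiable condition. It includes an unbounded search through any family of checkable certificates, such as polynomial or piecewise linear Lyapunov functions.

## 3 Relation to Other Work

First order TAR models were classified by Chan *et al.* (1985) and Guo and Petruccelli (1991). Our Proposition 5.1 is a routine extension of their results. At higher orders, sufficient conditions have been based on the noiseless skeleton [Chan and Tong (1985)], on Lyapunov exponents [Cline and Pu (2004)], and on the joint spectral radius and its refinements [Kheifets and Saikkonen (2020), Duffy *et al.* (2026)].

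Blondel *et al.* (2001) proved that stability of *deterministic* piecewise affine maps of the plane is undecidable. They store a tape in the digits of a point in a bounded set, where additive noise would erase it. For stochastic systems, undecidability of stationarity is known for constrained random walks [Gamarnik (2002)] and for signed Hawkes processes [Baeumer and Kresin (2026)]. Those constructions use many coordinates. We know of no earlier undecidability result for stationarity of a Gaussian autoregression with two lags.

The closest result is the theorem of Quartz *et al.* (2026): it is undecidable whether a given family of 5,799 integer $2\times2$ matrices has a zero product. Tsitsiklis and Blondel (1997) showed how such mortality problems transfer to random products, and Theorem 5.2 follows their idea. That route needs random choices at states far from the origin. A TAR model makes no random choice of regime, and a MixAR model with distinct slopes makes essentially none away from its regime boundaries.

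Theorem 5.1 therefore needs a different construction, and it does not use matrix mortality. It starts from the arithmetic coding of counter machines due to Minsky (1967) and Conway (1972). Recording a guessed computation in the coefficients of a polynomial is adapted from the work of Lohrey *et al.* (2015) on the group $\mathbb Z\wr\mathbb Z$. The final drift comparison is of the type introduced by Lamperti (1960).

## 4 On Noise and Memory

This section is informal. Two lags provide two registers $(u,v)$. Noise is harmless only when they are large, so the usable memory is essentially the single ratio $v/u$. Three observations make this enough.

First, both registers can be packed into one. We count $v$ down to zero while doubling $u$, which leaves about $2^vu$ in the first register. Reversing the loop restores both, with an error of order $\sqrt v$. In between, the second register is free, and its noise can serve as a coin.

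Second, the free register can be used to count the exponent in base 3. Unpacking then returns $v$ multiplied by
$$\tau=\log6/\log3 .$$
Thus a model with rational coefficients can multiply by a transcendental number, and the ratio $v/u$ can hold an entire polynomial in $\tau$. The model guesses a computation at random, and this polynomial vanishes exactly when the guess is a correct halting computation.

Third, after each guess the model adds a multiple of $\log^+|u/v|$ to $u$, and subtracts a constant $G$. If no guess is correct, the mean reward is bounded, so a large $G$ makes the model ergodic. If some guess is correct, the mean reward grows with $u$, and the model is transient for every $G$.

## 5 Probabilistic Properties

We begin with one lag. Let $(\theta_+,c_+)$ and $(\theta_-,c_-)$ be the coefficient and intercept of the components with the largest and the smallest slope $a_j$. Call a sign $s$ *returning* if $\theta_s>0$, or if both $\theta_+$ and $\theta_-$ are negative. For such $s$ put
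$$s'=s\operatorname{sign}\theta_s,\qquad A_s=\theta_s\theta_{s'},\qquad B_s=s(\theta_{s'}c_s+c_{s'}).$$

**Proposition 5.1** *Let $d=1$ and let the slopes $a_j$ be distinct. The model is ergodic if and only if every returning sign has $A_s<1$, or $A_s=1$ and $B_s<0$. It is transient if and only if some returning sign has $A_s>1$, or $A_s=1$ and $B_s>0$. Both properties are therefore decidable for regular parameters.*

Our main result shows that nothing of this kind exists with two lags.

**Theorem 5.1** *There is an absolute constant $m_0$ with the following property. Let $\mathcal P$ be the set of regular parameters with $d=2$, $m\le m_0$ and all $\sigma_j=1$. For every admissible rule, and in particular for MixAR and for polygonal TAR models:*

*(a) no r.e. subset of $\mathcal P$ contains all the ergodic parameters and no transient one;*

*(b) no r.e. subset of $\mathcal P$ contains all the transient parameters and no ergodic one.*

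*In particular, the existence of a stationary distribution is undecidable on $\mathcal P$.*

**Remark 5.1** 1. The difficulty does not come from null recurrent models. A test may treat those in any way it likes, and it need not halt when it fails to find a certificate.

2. Fix a sound, recursively axiomatized theory. The MixAR parameters that it proves to be recurrent form an r.e. set. Hence there is an ergodic MixAR$(m;2)$ model whose recurrence the theory cannot prove.

3. Padding with zero coefficients extends the theorem to every $d\ge2$.

ZMA's theorems conclude geometric ergodicity, which Theorem 5.1 does not address. Their definition of the model permits equal slopes, and in that generality this property is undecidable too.

**Theorem 5.2** *There is an absolute constant $m_1$ for which the following problem is undecidable. The input is a MixAR$(m;2)$ model with $m\le m_1$, rational parameters, unit variances and possibly equal slopes. It is promised to be either uniformly (hence geometrically) ergodic or transient, and one must say which.*

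## 6 Construction of the Models

### 6.1 Programs

Write $z=(u,v)$ and $\langle z\rangle=2+|z|$, with the same notation for scalars. The norm $\|\cdot\|_p$ is that of $L^p(\mathbb P)$.

**Definition 6.1** *A* program *has finitely many lines, each with a non-empty finite list of instructions. Instruction $j$ consists of an invertible rational $2\times2$ matrix $A_j$, a rational vector $c_j$, a rational affine score $\psi_j$, and a target line. The scores on a line have distinct gradients.*

*A* run *with noise level $\kappa\geq1$ is an adapted process of the following kind. Given the past, instruction $j$ of the current line is chosen with probability at most*
$$4\exp\{\psi_j(z_t)-\max_i\psi_i(z_t)\},\tag{2}$$
*the maximum being over that line. The run moves to the target line, and $z_{t+1}=A_jz_t+c_j+\eta_{t+1}$. Given the past and $j$, the noise $\eta_{t+1}$ is centered Gaussian, with covariance eigenvalues in $[1/\kappa,\kappa]$.*

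For example, "while $|u|>|v|$, do $\mathcal I$" is a line with four instructions. Two copies of $\mathcal I$ have scores $\pm u$ and return to the line. Two identity instructions have scores $\pm v$ and leave it. Other tests are coded in the same way. By (2), a decision that is wrong by a margin $y$ has probability at most $8e^{-y}$.

**Proposition 6.1** *From a program with $I$ instructions one can compute a regular parameter with $d=2$, unit variances and $O(I^2)$ components, with the following property. For any admissible weights there is a Markov run $(s_t,z_t)$, where the* tag *$s_t$ takes finitely many values and records the last instruction. Its noise level depends only on $I$ and on an upper bound for the norms of the $A_j^{\pm1}$. There are invertible linear maps $E_s$ and disjoint cones $F_s$ such that:*

*(a) If $Y_0=E_{s_0}z_0\in F_{s_0}$, the model and the run can be coupled so that $Y_2=E_{s_1}z_1\in F_{s_1}$ with probability at least $1-Ce^{-c|z_0|}$.*

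*(b) Each instruction whose matrix is the identity has a tag $s$ with $E_s(u,0)\in F_s$ for all $u>0$.*

*(c) If from every state $(s,z)$ the run reaches a fixed bounded set in expected time at most $C\langle z\rangle^2$, then the model is ergodic.*

### 6.2 A Coin and a Transcendental Multiplier

A subroutine is *tame* if, when started at any of its lines with register $z$, its duration $T$ and output $z'$ satisfy $\|T\|_p+\|z'\|_p\le C_p\langle z\rangle$ for every $p$. It *computes* $f$ on a set $\Gamma$ if it is tame and, when entered at its first line with $z\in\Gamma$,
$$|\mathbb Ez'-f(z)|\le C,\qquad\|z'-f(z)\|_p\le C_p\langle z\rangle^{1/2}\quad\text{for every }p.\tag{3}$$
These bounds are required for every $\kappa$, uniformly over runs with that noise level. They therefore also hold conditionally on the past at any stopping time.

The basic subroutine has integer parameters $\mu\ge2$ and $\nu\in\{-1,0,1\}$ with $2^\nu\mu\ge2$, and an integer threshold $\Theta\geq1$.

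**Algorithm 6.1** (the round trip $\mathcal R(\mu,\nu)$)

- R1. While $v>0$, set $(u,v)\leftarrow(2u,\,v-1)$.
- R2. Set $v\leftarrow v+u$.
- R3. While $|v|>4$, set $(u,v)\leftarrow(2^\nu u,\,v/\mu)$.
- R4. Declare *heads* if $v>\Theta$, and *tails* otherwise.
- R5. While $|u|>|v|$, set $(u,v)\leftarrow(u/2,\,v+1)$.

When the outcome of R4 is needed, it is remembered by duplicating the subsequent lines. Put $D(\gamma)z=(u,\gamma v)$ and $S(c)z=(u,v+cu)$.

**Proposition 6.2** *There are subroutines that compute $D(\tau)$ and $D(1/\tau)$ on $\mathbb R^2$. There is also a subroutine with two exits, called a* toss*, that computes the identity on $\mathbb R^2$ and, for every input, gives heads with probability between some $c_\Theta>0$ and $C/\Theta$. Apart from $c_\Theta$, the constants do not depend on $\Theta$.*

Since $S(c\tau)=D(\tau)S(c)D(1/\tau)$, shears by rational multiples of $\tau$ are available as well.

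### 6.3 The Main Program

There are integers $k\geq2$ and $\alpha_r,\beta_r\ge0$ such that, for the map
$$\chi(kx+r)=\alpha_rx+\beta_r\qquad(x\geq0,\ 0\le r<k),$$
the set $\mathcal H=\{n:\text{the orbit of }2^n\text{ under }\chi\text{ reaches }0\}$ is r.e. but not recursive.

To see this, take a counter machine for which halting, as a function of the first counter, is undecidable. Number its states below a power of two, $Q$, with initial state 0. Code state $q$ and counters $c_i$ by $Q\prod_ip_i^{c_i}+q$, where $p_i$ is the $i$-th prime. Take $k=Q\prod_ip_i$, and send halting configurations to 0.

The main program has integer parameters $n,G\geq0$ and a sign $\iota=\pm1$.

**Algorithm 6.2**

1. If $u<0$, set $u\leftarrow-u$.
2. While $|v|>4$, set $v\leftarrow v/2$.
3. Guess a computation.
   - Set $v\leftarrow\tau(v+2^{-n}u)+u$. While a toss gives heads, set $v\leftarrow2v$. Then set $v\leftarrow v-\tau u$.
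   - While a toss gives heads, carry out the following round. Let $r$ be the number of consecutive heads in further tosses, stopping at $k-1$. Set $v\leftarrow\tau(v-ru)+\beta_ru$. Then, while a toss gives heads, set $v\leftarrow v+(\alpha_r-k\tau)u$.
4. While $|v|<|u|$, set $(u,v)\leftarrow(u+\iota,\,16v)$.
5. Set $u\leftarrow u-\iota G$, and go to step 1.

The number of instructions is fixed. The input $n$ enters only through the bounded matrix $S(2^{-n})$, the constant $G$ through a vector $c_j$, and $\Theta$ through scores. Hence the noise level $\kappa$ in Proposition 6.1 can be taken to be an absolute constant, and we fix it.

A *cycle* is one passage through steps 1–5. Let its input be $(u,v)$, its output $(u',v')$, and its duration $T$. Let $B$ be the number of passes in step 4, and put $U=|u|$ and $W=U+\log_2\langle v\rangle$.

**Proposition 6.3** *For a sufficiently large absolute constant $\Theta$, the following hold, with $C$ and $C_n$ independent of $G$.*

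*(a) $\|u'-U+\iota G\|_6\le C\sqrt W$ and $\|v'\|_6+\|T\|_6\le CW$.*

*(b) $|\mathbb E(u'-U)-\iota(\mathbb EB-G)|\le C$.*

*(c) Suppose $W\le2U$. If $n\notin\mathcal H$, then $\mathbb EB\le C_n$. If $n\in\mathcal H$, then $\mathbb EB\to\infty$ uniformly as $U\to\infty$.*

*(d) From any line, with register $z$, the remaining duration and the output of the cycle have $L^2$ norm at most $C_G\langle z\rangle$.*

## 7 Concluding Remarks

ZMA's condition for $d\ge2$ can be weakened, but no effective sequence of improvements reaches all the ergodic models.

Our examples have limitations. The constants $m_0$ and $m_1$ are very large, and we do not know what happens with two lags and two or three components. The TAR regimes depend on both lags, so models with a single threshold variable are not covered. The construction uses exact relations among the coefficients, and says nothing against a criterion that is valid for almost all parameters. Finally, we have not settled geometric ergodicity for two-lag models with distinct slopes.

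## A Proofs of Theorems

**Proof of Proposition 5.1:** Let $X_0=x\to s\infty$. If $s$ is returning then, outside an event of probability $O(e^{-c|x|})$, we have $sX_2=A_s|x|+B_s+\xi>0$. Here $\xi$ is a fixed non-degenerate centered Gaussian. If $s$ is not returning, then either $X_2$ has bounded moments, or it has a returning sign outside such an event. In all cases $\|X_2\|_2=O(|x|)$. We apply drift criteria (MT, Chapters 8 and 11) to the two-step chain.

Under the stated condition for ergodicity, take $V=|x|$ on returning signs and a large multiple of $|x|$ on the others. Its drift is at most $-c$ outside a compact set. If the stated condition for transience fails, the same choice with $|x|^{1/2}$ has negative drift, which gives recurrence.

If the condition for transience holds at $s$, then $1/\max(1,sx)$ has negative drift for large $sx$, which gives transience.

Finally, let $A_s=1$ and $B_s=0$. Take $V=sx-\sqrt{sx}$ for $sx\ge1$, and $V=0$ elsewhere. For large $r$, this function has non-negative drift and bounded mean absolute increments on $\{sx>r\}$. By optional stopping, the mean exit time from that set is infinite, so the chain is not ergodic. ∎

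**Proof of Theorem 5.1:** We use Propositions 6.1 and 6.3, which are proved below. Let $\boldsymbol\theta(n,G,\iota)$ be the parameter obtained from Algorithm 6.2. It is computable, and lies in $\mathcal P$ for a suitable $m_0$. By Proposition 6.3(a), there is $C_1\geq1$, independent of $G$, such that $\Delta=u'-U$ satisfies
$$\mathbb E\Delta^2\le C_1W+2G^2,\qquad\mathbb E|v'|\le C_1W.$$

$1^0$. *If $\mathbb E\Delta\le-5C_1$ whenever $U$ is large and $W\le2U$, the model is ergodic.*

Let $V(z)=u^2+|v|$, and let $|z|$ be large. If $W\le2U$, then $U$ is large and
$$\mathbb EV(z')-V(z)\le-10C_1U+4C_1U+2G^2-|v|\le-c\langle z\rangle .$$
If $W>2U$, then $W<2\log_2\langle v\rangle$. In that case $\mathbb EV(z')=O(\log^2\langle v\rangle)$, and the drift is again at most $-c\langle z\rangle$.

Since $\mathbb ET\le C\langle z\rangle$, a run started at step 1 reaches a fixed bounded set in expected time $O(\langle z\rangle^2)$. Proposition 6.3(d) extends this to every starting line, and Proposition 6.1(c) applies.

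$2^0$. *If $\mathbb E\Delta\ge5C_1$ whenever $U$ is large and $W\le2U$, the model is transient.*

Couple the model to the run, one step at a time, by Proposition 6.1(a). Consider a cycle with $u\ge r$ and $|v|\le u^2$, where $r$ is large. Call it *bad* if

- $|\Delta|>U/2$, or
- $|v'|>U^2/4$, or
- $|z_t|\le\sqrt U$ at some time in the cycle, or
- the coupling fails during the cycle.

The first two events have probability $O(U^{-3})$ by the sixth moment bounds. Once the third occurs, Proposition 6.3(d) gives $|u'|<U/2$ with conditional probability at least $1/2$. Its probability is thus at most twice that of the first. A coupling failure before the third event has probability at most $Ce^{-c\sqrt U}\mathbb ET$. Hence $\mathbb P(\text{bad})=O(U^{-3})$.

The quadratic $1/U-\Delta/U^2+2\Delta^2/U^3$ is always positive, and it is at least $1/u'$ when $|\Delta|\le U/2$. Therefore
$$\mathbb E[1/u';\text{not bad}]+\mathbb P(\text{bad})\le\frac1U-\frac{C_1}{U^2}+O(U^{-3})\le\frac1U .$$
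A cycle that is not bad ends with $|v'|\le u'^2$.

Follow $1/u$ from cycle to cycle. Freeze it at the value 1 after a bad cycle, and at its current value when $u<r$. The result is a non-negative supermartingale. Start it at $z=(2r,0)$, using Proposition 6.1(b) for the instruction in step 5. The probability that it ever freezes is at most $1/2$. So, with probability at least $1/2$, the chain $Y_{2t}$ avoids a fixed neighborhood of the origin forever. By Remark 2.1 the model is transient.

$3^0$. Proposition 6.3(b,c) now gives the following table.

| | $n\notin\mathcal H$ and $G$ large | $n\in\mathcal H$ and $G$ arbitrary |
|---|---|---|
| $\iota=+1$ | ergodic | transient |
| $\iota=-1$ | transient | ergodic |

Suppose a set $\mathcal S$ as in (a) existed. Then $n\notin\mathcal H$ if and only if $\boldsymbol\theta(n,G,+1)\in\mathcal S$ for some $G$. The complement of $\mathcal H$ would be r.e., so $\mathcal H$ would be recursive, a contradiction. Taking $\iota=-1$ proves (b). ∎

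**Proof of Proposition 6.1:** The tag is stored in the order of magnitude of $X_t/X_{t-1}$, and each instruction takes two time steps.

$1^0$. *The code.* A tag is a pair $s=(j,e)$, where $j$ is an instruction and $e$ is one of the four signed coordinate vectors. Number the tags $1,\dots,Q$, with $Q=4I$. Define linear forms
$$\lambda_s(z)=e\cdot A_j^{-1}z,\qquad\lambda'_s(z)=(e+\epsilon_se^\perp)\cdot A_j^{-1}z .$$
Choose $\epsilon_s\in\{\frac18,\frac1{16},\frac1{32}\}$ so that $\lambda_s'$ is proportional to neither coordinate. The three candidates have separated directions, so this can be done uniformly in terms of the norm bound. We have
$$\lambda_s(A_jz)=e\cdot z,\qquad|\lambda'_s(A_jz)-e\cdot z|\le|z|_\infty/8.\tag{4}$$
For a large integer $K$ put $E_sz=(K^{-Qs}\lambda'_s(z),\,-K^s\lambda_s(z))$. Say that $s'=(j',e')$ *follows* $s$ if $j'$ lies on the target line of $j$. For such pairs define
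$$F_s(\rho)=\{x_1>0>x_2,\ \ \rho^{-1}\le K^{(Q+1)s}|x_1/x_2|\le\rho\},$$
$$F'_{ss'}(\rho)=\{x_1<0<x_2,\ \ \rho^{-1}\le K^{-Qs-s'}|x_1/x_2|\le\rho\}.$$
If $E_sz\in F_s(8)$, then $\lambda_s(z)$ and $\lambda'_s(z)$ are positive and comparable to $|z|$, with constants independent of $K$. We can therefore choose an integer $\rho_0\ge8$ so that
$$2/\rho_0\le e'\cdot z/\lambda'_s(z)\le\rho_0/2\quad\text{if }E_sz\in F_s(8)\text{ and }e'\cdot z\ge|z|_\infty/2.\tag{5}$$
Take $K=17\rho_0^2$. The ranges of $|x_1/x_2|$ in all the cones $F_s(8)$ and $F'_{ss'}(4\rho_0)$ are then pairwise disjoint. Set $F_s=F_s(2)$ and $\mathcal F=\bigcup_sF_s$.

$2^0$. *The components.* Whenever $s'$ follows $s$, introduce two components. The *first* has mean
$$-K^{s'}\lambda_{s'}(A_{j'}z+c_{j'}),\qquad z=E_s^{-1}x .$$
Without noise it produces a lag vector $\Lambda_{ss'}(z)$. This affine function of $z$ is invertible, by (4) and the choice of $\epsilon_s$. The *second* has mean
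$$K^{-Qs'}\lambda'_{s'}(A_{j'}\hat z+c_{j'}),\qquad\hat z=\Lambda_{ss'}^{-1}(x).$$
Used in succession, they take $E_sz$ to $E_{s'}(A_{j'}z+c_{j'}+\eta)$. Here $\eta$ is an invertible linear function of the two innovations. That function and its inverse are bounded in terms of $I$ and the norm bound alone.

$3^0$. *The scores.* Cut the plane along the axes and along the lines containing the boundary rays of the cones $F_s(4)$ and $F'_{ss'}(2\rho_0)$. Each of these cones is one cell of the resulting arrangement. Assign the first components to their cell $F_s(4)$, and the second components to their cell $F'_{ss'}(2\rho_0)$. Give every other cell a *zero* component, with mean 0.

Let $\Phi(x)=\sum|l(x)|$, summed over rational linear forms $l$ defining these lines. For each closed cell $\Gamma$ there is a rational vector $w_\Gamma$ such that $\Phi(x)=w_\Gamma\cdot x$ on $\Gamma$ and $\Phi(x)>w_\Gamma\cdot x$ off $\Gamma$. Give each component of $\Gamma$ the score $Mw_\Gamma\cdot x$. For a first component, add
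$$\psi_{j'}(z)+M'e'\cdot z,\qquad z=E_s^{-1}x.\tag{6}$$
Choose the integer $M'\geq1$ so that the gradients of (6) within a cell are distinct. Then choose $M$ so large that all slopes are distinct and, by (1), each of the following has weight $O(e^{-|x|})$:

- a first component outside its cone $F_s(8)$;
- a second component outside its cone $F'_{ss'}(4\rho_0)$;
- a zero component inside $\mathcal F$, or inside some $F'_{ss'}(\rho_0)$.

These choices involve finitely many linear inequalities on rational cones, so they are computable.

$4^0$. *The run.* From $(s,z)$, choose $s'$ with the weight of the corresponding first component at $E_sz$. Give any remaining probability to a maximizer of (6). Update $z$ with the noise of $2^0$. Inequality (1), summed over the four values of $e'$, gives (2). It also shows that $e'\cdot z<|z|_\infty/2$ has probability $O(e^{-c|z|})$.

Suppose that a first component is used at $E_sz\in F_s(8)$, with $e'\cdot z\ge|z|_\infty/2$. Suppose also that $|z|$ is large and the two innovations are smaller than $c|z|$, for a small $c$. By (5), $Y_1\in F'_{ss'}(\rho_0)$, where every component but the matching second one has exponentially small weight. If that one is used, (4) gives $Y_2\in F_{s'}$. This proves (a). For (b), take $e=(1,0)$.

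$5^0$. *Proof of (c).* Let $Y_0=x$ with $|x|\to\infty$. With probability tending to one, the first three steps obey the following rules at every lag vector of norm at least $|x|^{1/2}$.

- A first component leads into $\mathcal F$ in two steps.
- A zero component leads to a vector $(\varepsilon,x_1)$, with $\varepsilon$ standard Gaussian. If this vector is large, its direction is nearly vertical, so another zero component follows and leaves a standard Gaussian vector.
- A second component is used only where $x_1<0<x_2$. It makes the second coordinate negative, so it is not followed by another second component.

Hence, unless the chain enters $\mathcal F$ by time 3, we have $Y_3=o_{\mathbb P}(|x|)$. Also $\|Y_t\|_4\le C\langle x\rangle$ for $t\le3$.

On $F_s$, let $V(x)$ be the expected hitting time in (c) from $(s,E_s^{-1}x)$. Off $\mathcal F$, let $V(x)=C'\langle x\rangle^2$. For large $x\in\mathcal F$, part (a) and the Cauchy–Schwarz inequality give $\mathbb EV(Y_2)\le V(x)-\frac12$.

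For large $x\notin\mathcal F$, stop at time 3 or on entering $\mathcal F$, whichever comes first. The mean of $V$ at that time is at most $C\langle x\rangle^2+C'o(|x|^2)$, with $C$ independent of $C'$. For large $C'$ this is again at most $V(x)-\frac12$.

Iterating, the chain reaches a fixed ball in expected time at most $6V(x)$. The expected return time to that ball is therefore bounded on it. The ball is small, so the model is ergodic (MT, Theorem 10.4.10). ∎

**Proof of Proposition 6.2:** We use the following consequence of Theorem 21.1 of Burkholder (1973). If the scalar $w_i$ is known before $\eta_i$ is drawn, then for $p\ge2$
$$\Big\|\sup_t\Big|\sum_{i\le t}w_i\eta_i\Big|\Big\|_p\le C_p\Big\|\Big(\sum_iw_i^2\Big)^{1/2}\Big\|_p.\tag{7}$$
In particular, the noise summed up to a stopping time $T\in L^p$ has mean zero and norm at most $C_p\|T\|_p^{1/2}$. The same inequality for the centered variables $|\eta_i|$ gives $\|\sum_{i\le T}|\eta_i|\|_p\le C_p\|T\|_p$.

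The loops are controlled by a lemma whose proof we postpone.

**Lemma A.1** *Let a loop be entered with $(u,v)$, make $T$ passes, and leave with $z'=(u',v')$. For every $p$:*

*(i) for R1, $\|T\|_p\le C_p\langle v\rangle$, and $\|v'\|_p\le C_p$ if $v\ge0$;*

*(ii) for R3, $\|T-\log_\mu\langle v\rangle\|_p+\|v'\|_p\le C_p$;*

*(iii) for R5, $\|T\|_p+\|z'\|_p\le C_p(\log\langle u\rangle+\langle v\rangle)$;*

*(iv) for step 4 of Algorithm 6.2, $\|T\|_p\le C_p(1+\log^+(\langle u\rangle/\langle v\rangle))$ and $\|z'\|_p\le C_p\langle z\rangle$.*

$1^0$. *Tameness and the coin.* One step increases $\log\langle z_t\rangle$ by at most $C+|\eta_{t+1}|$. By (i) and (ii), the time spent in R1–R3 and the resulting value of $\log\langle u\rangle$ are $O(\langle z\rangle)$ in $L^p$. The resulting $v$ is bounded in $L^p$. Now (iii) shows that the round trip is tame. It also covers a start at R4 or R5.

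Heads has probability at most $\mathbb P(v>\Theta/2)+8e^{-\Theta/2}\le C/\Theta$. Conversely, with probability at least $1/2$ we have $|v|\le C$ when R3 decides to exit. The noise of the exit step then carries $v$ beyond $\Theta+3$ with probability bounded below. In that case heads has probability at least $1/2$.

$2^0$. *What the round trip computes.* Put $L=\log_2\langle z\rangle$ and $\gamma=\log(2^\nu\mu)/\log\mu$. Consider a cone on which $v>0$ and $u/v$ stays in a compact subset of $(\gamma/2,\gamma)$. We claim that on it, $\mathcal R(\mu,\nu)$ computes
$$(u,v)\mapsto(u,\ \gamma v+(\gamma-1)L).\tag{8}$$
We may assume that $|z|$ is large. Call an event *negligible* if its probability is $O(|z|^{-p})$ for every $p$. Write $O_*(1)$ for a variable that is bounded in every $L^p$. A variable with polynomially bounded moments that vanishes off a negligible event is $O_*(1)$.

Let $T_1,T_3,T_5$ count the passes of the three loops. Let $\xi_1,\xi_5$ be the total noise added to $v$ in R1 and in R5. These have mean zero and norm $O(\sqrt v)$. By (i),
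$$T_1=v+\xi_1+O_*(1).$$
Let $N_t$ be the net number of doublings of $u$ in the first $t$ steps. Then
$$2^{-N_t}u_t=u+\sum_{i\le t}2^{-N_i}\eta_i^{(1)} .$$
Each value of $N_i$ occurs boundedly often, except that $N_i=T_1$ throughout R3 when $\nu=0$. Hence
$$\sum_i4^{-N_i}\mathbb I\{N_i\ge0\}\le C+T_34^{-T_1}=O_*(1).$$
By (7), $u_t=2^{N_t}(u+O_*(1))$ uniformly in $t$, until $N_t$ first becomes negative.

After R2 the second register is therefore $2^{T_1}(u+O_*(1))$. By (ii), $T_3=(T_1+L)/\log_2\mu+O_*(1)$. So R5 is entered with exponent
$$N=T_1+\nu T_3=\gamma T_1+(\gamma-1)L+O_*(1).$$
Off a negligible event, $N=\gamma v+O(v^{3/4})$, and after $i\le N$ passes of R5 the registers are
$$2^{N-i}(u+O(v^{3/4}))\qquad\text{and}\qquad i+O(v^{3/4}).$$
Since $u<\gamma v<2u$ with margins of order $v$, the test favors continuing for $i<N$ and leaving at $i=N$, each time by a margin of order $v$. Thus $T_5=N$ off a negligible event. It follows that $u'=u+O_*(1)$ and
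$$v'=T_5+\xi_5+O_*(1)=\gamma v+(\gamma-1)L+\gamma\xi_1+\xi_5+O_*(1).$$
This proves (8).

$3^0$. *Composition.* We say "near $z_0$" for "on an open cone containing $z_0$". Suppose that one subroutine computes $A_1z+b_1L$ near $z_0$, and another computes $A_2z+b_2L$ near $A_1z_0$, with $A_1$ invertible. Then their concatenation computes $A_2A_1z+(A_2b_1+b_2)L$ near $z_0$.

Indeed, off a negligible event the intermediate register lies in the second cone and has norm comparable to $|z|$, so $L$ changes by $O(1)$. There we apply (3) conditionally, and on the negligible event we use tameness. Note also that a single instruction computes its own matrix everywhere.

$4^0$. *Removing the logarithm.* Let $z_0$ lie off the axes. Since $D(\gamma)$ commutes with diagonal matrices, we may assume $v_0>0$. Multiplying $u$ by a suitable rational number before a round trip, and undoing this afterwards, makes (8) available near any point off the axes with $v>0$.

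The round trip $\mathcal R(4,-1)$ followed by $D(2)$ sends $v$ to $v-L$. The round trip $\mathcal R(2,1)$ followed by $D(1/2)$ sends $v$ to $v+L/2$. Apply the former, then (8), then the latter twice. The result computes $D(\gamma)$ near $z_0$.

Taking $\nu=1$ and $\mu=3,9,18$ gives
$$\gamma=\tau,\qquad\frac{1+\tau}2,\qquad\frac{2\tau}{1+\tau}.$$
Taking $\nu=-1$ and $\mu=6,18,36$ gives their reciprocals.

$5^0$. *The axes.* Let $\gamma=\tau^{\pm1}$. Near the $u$-axis use the identity
$$D(\gamma)=S(-1)\,D\Big(\frac{1+\gamma}2\Big)\,S(2)\,D\Big(\frac{2\gamma}{1+\gamma}\Big)\,S(-1).$$
Starting from $v/u=0$, the two diagonal factors are applied at the ratios $-1$ and $2/(1+\gamma)$, so $4^0$ covers them.

Let $J$ exchange the coordinates. Off the axes, $D(\gamma)JD(\gamma)J$ gives the scalar $\gamma$. Conjugating by a rational matrix gives this scalar near every $z_0\neq0$. Near the $v$-axis we then use $D(\gamma)=\gamma JD(1/\gamma)J$.

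Similarly, a rational conjugate of $\mathcal R(2,0)$ is a toss near any prescribed $z_0\ne0$.

$6^0$. *Gluing.* For each of the three tasks, finitely many of these cones cover the unit circle. They do not depend on $\kappa$ or $\Theta$. Choose $\epsilon$ so that every arc of radius $3\epsilon$ lies in one of them, and take an $\epsilon$-dense finite set of rational unit vectors $w_i$.

Begin with a line of identity instructions with scores $w_i\cdot z$. Branch $i$ calls a subroutine that is valid within angle $3\epsilon$ of $w_i$. By (2), off a negligible event the chosen subroutine is entered inside its cone. Tameness handles the remaining event, so (3) holds on $\mathbb R^2$. The bounds on heads in $1^0$ hold for every input. ∎

**Proof of Lemma A.1:** Let $z_t$ be the register after $t$ passes, with the loop continued artificially after it exits. The output differs from $z_T$ by one noise term. Let $\mathrm{cont}(z)$ and $\mathrm{exit}(z)$ be the bounds $\min(1,8e^{-y})$ on the probabilities of the two decisions, where $y$ is the margin against that decision. For $f\ge0$,
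$$\mathbb P(T>t)\le\mathbb E\,\mathrm{cont}(z_t),\qquad\mathbb Ef(z_T)\le\sum_t\mathbb E[\mathrm{exit}(z_t)f(z_t);T\ge t].\tag{9}$$
Below, $\epsilon\le\frac12$ is small in terms of $\kappa$.

(i) We have $\mathrm{cont}\le8e^{\epsilon v}$ and $\mathbb Ee^{\epsilon v_t}\le e^{\epsilon(v-t/2)}$, which bounds $T$.

The bounded function $f(v)=\int_0^v\operatorname{sech}(\epsilon y)\,dy$ satisfies $|f''(v+y)|\le\epsilon e^{\epsilon|y|}f'(v)$. By Taylor's formula, its drift in one pass is at most $-f'(v)/2$. Summing gives $\sum_t\mathbb Ee^{-\epsilon|v_t|}\le C$.

Now $\mathrm{exit}\cdot e^{\epsilon|v|}\le8e^{-\epsilon v}$ and $\mathrm{cont}\cdot e^{-\epsilon v}\le8e^{-\epsilon|v|}$. For an initial value $v\ge0$, (9) therefore gives
$$\mathbb Ee^{\epsilon|v_T|}\le8\sum_t\mathbb E[e^{-\epsilon v_t};T\ge t]\le8+C\sum_t\mathbb E[\mathrm{cont}(z_t)e^{-\epsilon v_t}]\le C.$$

(ii) Here $v_t=\mu^{-t}v+\zeta_t$, with $\mathbb Ee^{|\zeta_t|}\le C$. For a large constant $A$ there is $\vartheta<1$ such that the conditional mean of $\mathrm{cont}(z_{t+1})(A+|v_{t+1}|)$ is at most $\vartheta(A+|v_t|)$. For $|v_t|\geq4\sqrt\kappa$ this follows from contraction. For smaller $|v_t|$, the event $|v_{t+1}|\le1$ has probability bounded below, and on it $\mathrm{cont}\le\frac12$.

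Let $t_0=\lceil\log_\mu\langle v\rangle\rceil$. Since $\mathbb E|v_{t_0}|\le C$, we obtain $\mathbb P(T>t_0+i)\le C\vartheta^i$. For $0\le i\le t_0$ we also have $\mathbb Ee^{-|v_{t_0-i}|/2}\le C\exp(-\mu^{i-1}/2)$. As $\mathrm{exit}\cdot\langle v\rangle^p\le C_pe^{-|v|/2}$, these estimates and (9) give both assertions.

(iii) We have $\mathrm{cont}\le8e^{\epsilon(|u|-v)}$, and $\mathbb Ee^{|u_t|}\le C$ for $t\ge\log_2\langle u\rangle$. For such $t$, the Cauchy–Schwarz inequality gives $\mathbb P(T>t)\le Ce^{\epsilon(|v|-t/2)}$. This bounds $T$, and then (7) bounds $v_T$. By (9), $\mathbb E(|u_T|-|v_T|)_+^p\le C_p\mathbb E(T+1)$, which bounds $u_T$.

(iv) A centered Gaussian $\eta$ of any variance satisfies $\mathbb E|y+\eta|^{-1/2}\le3|y|^{-1/2}$. To check this, scale to $y=1$. The density of $1+\eta$ is below $\frac12$ on $[-\frac12,\frac12]$, so that interval and its complement each contribute at most $\sqrt2$.

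Consequently $\mathbb E|v_t|^{-1/2}\le C(3/4)^t\langle v\rangle^{-1/2}$ for $t\ge1$. Also $\mathrm{cont}\le C(\langle u\rangle/|v|)^{1/4}$ and $\mathbb E\langle u_t\rangle\le C(1+t)\langle u\rangle$. By the Cauchy–Schwarz inequality,
$$\mathbb P(T>t)\le C(1+t)^{1/4}(3/4)^{t/2}(\langle u\rangle/\langle v\rangle)^{1/4}.$$
This bounds $T$, and (7) bounds $\max_{t\le T}|u_t|$. Finally, $\mathrm{cont}\cdot(|v|-|u|)_+^p\le C_p$, so $\mathbb E\max_{t<T}(|v_t|-|u_t|)_+^p\le C_p\mathbb E(T+1)$. This bounds $v_{T-1}$ when $T\geq1$, and hence $v_T$. ∎

**Proof of Proposition 6.3:**

$1^0$. *Moments and bias.* Step 1 leaves the first register equal to $U$, up to an error bounded in every $L^p$. Step 2 is R3 with $\mu=2$ and $\nu=0$. By Lemma A.1(ii) and (7), step 3 is entered at $(U,0)$ plus an error of norm $O(\sqrt W)$, whose first coordinate has bounded mean.

Let $\omega$ be a possible sequence of outcomes of the tosses in step 3, with $h$ heads. It has at most $3h+2$ entries, so there are at most $8^{h+1}$ such sequences. Each has probability at most $(C/\Theta)^h$. Along $\omega$, step 3 calls $O(h+1)$ subroutines or single instructions. Each of them computes on $\mathbb R^2$ a linear map that preserves $u$, with uniform constants.

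Write the product of these maps, applied to $(U,0)$, as $(U,\phi_\omega U)$. Write the actual output of step 3 as $(U,\phi_\omega U)+\zeta$. Apply (3) and tameness call by call, on the event that the tosses so far agree with $\omega$. Minkowski's inequality gives
$$\|\zeta\,\mathbb I_\omega\|_{12}\le C^{h+1}\sqrt W .$$
The same argument bounds the duration and the size of the output by $C^{h+1}W$. These constants do not depend on $\Theta$. By the Cauchy–Schwarz inequality,
$$\mathbb E|\zeta|^6\le W^3\sum_h8^{h+1}(C/\Theta)^{h/2}C^{6(h+1)}.$$
Fix $\Theta$ so that this series, and the corresponding ones for duration and output, converge. Lemma A.1(iv) gives $\|B\|_6\le C\sqrt W$, and (a) follows.

Each call changes $u$ by a conditional mean of at most $C$ in absolute value, and the expected number of calls is bounded. The geometric bounds above justify summing these means. Steps 4 and 5 add $\iota(B-G)$ and noise of mean zero. This proves (b).

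Part (d) follows from the same summation, using tameness alone. At most one toss is already in progress, and we bound its probability by 1.

$2^0$. *The polynomial.* Suppose that $\omega$ prescribes $i_0$ doublings and then $l$ rounds. Let round $i$ have residue $r_i$ and $x_i$ inner passes. Then $\phi_\omega=P_l(\tau)$, where
$$P_0(y)=(2^{i_0-n}-1)y+2^{i_0},\qquad P_i(y)=y\big(P_{i-1}(y)-kx_i-r_i\big)+\alpha_{r_i}x_i+\beta_{r_i}.$$
The polynomial $P_0$ is constant exactly when $i_0=n$, and it then equals $2^n$. The polynomial $P_i$ is constant exactly when $P_{i-1}\equiv kx_i+r_i$, and it then equals $\chi(P_{i-1})$. Hence some $\omega$ has $P_l\equiv0$ if and only if $n\in\mathcal H$.

$3^0$. *The case $n\notin\mathcal H$.* We use the transcendence measure for an irrational quotient of logarithms of algebraic numbers [Waldschmidt (1978)], in the following weak form. There is a constant $C$ such that every non-zero integer polynomial $P$, of degree at most $N\geq1$ and with coefficients at most $H\ge3$ in absolute value, satisfies
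$$|P(\tau)|\ge\exp\{-C(N+\log H)^C\}.$$
The polynomial $2^nP_l$ is non-zero and has integer coefficients. Its degree is at most $h+1$, and its coefficients are at most $C_n2^h$. So $\delta=\min(1,|\phi_\omega|)$ satisfies $\log(1/\delta)\le C_n(h+1)^C$, and $\mathbb E\log(1/\delta)\le C_n$.

Let $(\tilde u,\tilde v)$ be the output of step 3. If $|\zeta|\le\delta U/2$, then $\langle\tilde u\rangle/\langle\tilde v\rangle\le3/\delta$. Otherwise $|\tilde u|\le3|\zeta|/\delta\le6|\zeta|^2/(\delta^2U)$. In both cases
$$\langle\tilde u\rangle/\langle\tilde v\rangle\le C\delta^{-2}(1+|\zeta|^2/U).$$
Since $\mathbb E|\zeta|^2\le CW\le2CU$, Lemma A.1(iv) gives $\mathbb EB\le C_n$.

$4^0$. *The case $n\in\mathcal H$.* Fix $\omega$ with $\phi_\omega=0$. By Proposition 6.2, its probability is bounded below uniformly in the input. On $\omega$ we have $|\zeta|\le U^{3/4}$, outside an event whose probability tends to zero as $U\to\infty$. Then $\tilde u\to\infty$ and $\tilde v/\tilde u\to0$, so $B$ exceeds any fixed number with conditional probability tending to one. Thus $\mathbb EB\to\infty$. ∎

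**Proof of Theorem 5.2:** Consider a family of non-zero integer $2\times2$ matrices. It has a zero product if and only if $P\Pi P'=0$ for two members $P,P'$ of rank one and some product $\Pi$, possibly empty, of non-singular members. For a given pair this reads $b^T\Pi a=0$, with non-zero integer vectors $a$ and $b$. By the theorem of Quartz *et al.* quoted in Section 3, it suffices to build, for each pair, a model that is uniformly ergodic if such a $\Pi$ exists, and transient otherwise.

$1^0$. *The program.* We now allow equal scores on a line, and two further instructions.

- *Stop* is realized by first components with mean zero.
- *Collapse*, with tag $(j,e)$, acts by $z\mapsto(e\cdot z,0)$, and uses the forms $\lambda_s=u$ and $\lambda'_s=u+v/8$.

These forms satisfy (4). The proof of Proposition 6.1(a) therefore applies until a stop occurs. With logit weights, an instruction is chosen with probability proportional to $e^{\psi_j}$, up to an exponentially small error. The program is:

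1. Collapse.
2. Multiply by an invertible rational matrix whose first column is $8a$.
3. With equal scores, either multiply by one of the non-singular members and repeat this line, or go to line 4.
4. With scores $b^Tz$ and $-b^Tz$, go to line 1. With score 0, stop.

The size of the family is bounded, so the number of components is bounded.

$2^0$. *Suppose $b^T\Pi a=0$ for some $\Pi$.* Start from a large $x$. By the three rules in $5^0$ of the proof of Proposition 6.1, with probability near one the chain within three steps either uses a component with mean zero, or enters $\mathcal F$ with norm comparable to $|x|$.

In the second case, with probability bounded below, it either stops first or reaches line 1 and then spells out $\Pi$, all in a bounded number of steps. At line 4 the value $b^Tz$ then consists of noise alone and is bounded in probability. So a stop follows with probability bounded below.

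After a component with mean zero, the second of those rules puts the chain in a fixed ball within one more step, with probability bounded below. Thus a small set is reached from every state in bounded time, with probability bounded below. The chain is aperiodic, so it is uniformly ergodic (MT, Theorem 16.2.2).

$3^0$. *Suppose there is no such $\Pi$.* By integrality, $|\Pi a|_\infty\ge1$ and $|b^T\Pi a|\ge1$ for every $\Pi$. Enter line 2 at $(R,y)$, with $R$ large and $|y|\le R^{1/4}$.

Fix a small $\epsilon>0$. With probability $1-O(R^{-c})$, line 3 makes at most $\epsilon\log R$ multiplications and every noise term is at most $R^{1/4}$. The register then stays within $\sqrt R$ of $8R\,\Pi a$, where $\Pi$ is the current partial product. Up to an exponentially small probability, the coupling holds, no stop occurs, and line 2 is next entered at $(R',y')$ with $R'\ge2R$ and $|y'|\le R^{1/4}$.

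For a large initial $R$, the failure probabilities sum to less than one. So the model is transient. ∎
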